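\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title[Time-varying Riccati inequalities]{Solvability of sign-indefinite Riccati inequalities with time-varying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the strict differential Riccati inequality with real, bounded, uniformly continuous coefficients and a quadratic term of arbitrary signature. Solutions may use finitely many auxiliary states, which correspond to dynamic feedback. We prove that a bounded solution exists if and only if the argument of the Hamiltonian system, after a small increase of the Hamiltonian, never falls by more than a constant. Exact criteria are also given for periodic and almost periodic solutions.

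For uniformly controllable plants whose disturbance-free cost is uniformly nonconvex, the same condition on the argument decides the state feedback $H_\infty$ problem, internal stability included, in the class of finite-dimensional linear time-varying controllers. For a controllable time-invariant plant, a periodic controller exists as soon as a signed count of imaginary eigenvalues has a positive integral over frequency. An example shows that periodic controllers can be strictly better than all time-invariant ones.
\end{abstract}

\maketitle

\section{Introduction and Problem statement}

The subject of this paper is the inequality
\begin{equation}\label{ric}
\dot H+HA+A^*H+G-HB\Gamma^{-1}B^*H\ll0,\qquad t\in\R .
\end{equation}
Here $A,B,G,\Gamma$ are real matrix functions of sizes $n\times n$, $n\times m$, $n\times n$, $m\times m$. The matrices $G$, $\Gamma$ and the unknown $H$ are symmetric. The notation $X\ll Y$ means that $Y(t)-X(t)\ge\delta I$ for some $\delta>0$ and all $t$. No sign is imposed on $G$ or $\Gamma$. We put $S=B\Gamma^{-1}B^*$.

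The entries of $A,B,G,\Gamma,\Gamma^{-1}$ belong to a class $\cA$, which is one of the following:
\begin{itemize}
\item $\cB$, the bounded uniformly continuous functions;
\item $\cP$, the continuous $2\pi$-periodic functions (other periods reduce to this one by a change of time scale);
\item $\AP$, the almost periodic functions with frequencies in a given countable dense subgroup $\mathcal M$ of $\R$.
\end{itemize}
We write $H\in\cA^1$ if $H,\dot H\in\cA$.

Inequality \eqref{ric} comes from the following control problem. A plant and a quadratic form are given:
\begin{equation}\label{plant}
\dot x=Ax+B_uu+B_ww,\qquad \cF=x^*Gx+u^*\Gamma_uu-w^*\Gamma_ww,
\end{equation}
with $\Gamma_u,\Gamma_w\gg0$. Thus $B=(B_u,B_w)$ and $\Gamma=\diag(\Gamma_u,-\Gamma_w)$. The \emph{$H_\infty$ problem} asks for a controller
\begin{equation}\label{contr}
\dot y=A_cy+B_cx,\qquad u=C_cy+D_cx,\qquad y\in\R^N,
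\end{equation}
of some finite order $N$ and with coefficients in $\cB$, which has two properties. The closed loop must be uniformly exponentially stable. For some $\delta>0$, its square integrable response to every $w\in L_2(\R)$ must satisfy
\begin{equation}\label{perf}
\int_{\R}\cF\,dt\le-\delta\|w\|^2 .
\end{equation}
A storage function for the closed loop depends on both $x$ and $y$. This leads to the following notion.

\begin{definition}
A dynamic solution of \eqref{ric} in the class $\cA$ is a symmetric matrix $H\in\cA^1$ of size $n+N$, for some $N\ge0$, which satisfies \eqref{ric} with $A,G,S$ replaced by $A\oplus0$, $G\oplus0$, $S\oplus I_N$.
\end{definition}

Auxiliary states were used in a related way for Hamilton--Jacobi inequalities in \cite{SA}. Section \ref{example} shows that our criteria are false without them. Our problem is to find necessary and sufficient conditions for the existence of a dynamic solution and of a stabilizing controller.

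For definite $\Gamma$ and constant coefficients, inequality \eqref{ric} is governed by the Kalman--Yakubovich lemma \cite{Y62}. The lemma was carried over to periodic systems in \cite{Y86}, and to general nonautonomous systems in \cite{FJN}; see also \cite{book,FN}. There the frequency condition becomes exponential dichotomy of a Hamiltonian system together with nonoscillation. For $G\ge0$ the time-varying $H_\infty$ problem is solved in \cite{RNK}. In that setting time-varying controllers give no advantage for a time-invariant plant \cite{FF,KPT}.

When both $G$ and $\Gamma$ are indefinite, dichotomy is no longer necessary. For constant coefficients and constant $H$, Kissi \cite{K} gave the criterion $s(\omega)\ge0$ for all $\omega$. The function $s$ counts the imaginary eigenvalues of the Hamiltonian matrix below $i\omega$, with signs given by their Krein types. The idea of \cite{K} is to increase the Hamiltonian until all eigenvalues leave the imaginary axis. We use this idea, but our proofs do not depend on the results of \cite{K}.

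A time-varying system has no eigenvalues to count. We show that their place is taken by the argument of a moving Lagrangian plane. The main results are Theorem \ref{main}, the criterion for dynamic solutions in $\cB$, and Theorem \ref{hinf}, which solves the $H_\infty$ problem for uniformly controllable plants with a uniformly nonconvex cost. Theorems \ref{per} and \ref{ap} give the criteria in $\cP$ and $\AP$. Theorem \ref{const} treats a constant controllable plant. A constant controller needs $s(\omega)\ge0$ at almost every frequency, while $\int s(\omega)\,d\omega>0$ is enough for a periodic one.

Two of the steps concern Hamiltonian systems only. Theorem \ref{sturm} is a converse of the Sturm comparison theorem in $\AP$. Theorem \ref{between} determines when an interval of Hamiltonians in $\cB$ contains a system with exponential dichotomy and prescribed rotation.

\section{Hamiltonian systems}

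In this section we fix notation and recall standard facts. With \eqref{ric} we associate the system
\begin{equation}\label{ham}
J\dot z=Qz,\qquad z=\begin{pmatrix}x\\p\end{pmatrix},\quad
Q=\begin{pmatrix}G&A^*\\A&-S\end{pmatrix},\quad
J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.
\end{equation}
We call it the system $Q$, and write $Q\oplus Q'$ for an uncoupled pair of systems. If $z$ is identified with $x+ip$, then $J$ is multiplication by $i$, and the orthogonal symplectic matrices form the group $U(n)$. A \emph{plane} always means a Lagrangian subspace. The number of negative eigenvalues is denoted by $n_-$.

\subsection*{The argument}
Let a plane $L(t)$ with frame $\col(X,\Psi)$ be moved by the system $Q$. Its \emph{argument} is a continuous branch
\[
\varphi_Q(t)=\arg\det\bigl(X(t)+i\Psi(t)\bigr).
\]
Only its increments matter. It is additive under direct sums, and $|\dot\varphi_Q|\le n\|Q\|$. It is bounded if $L(t)$ is always a graph $p=H(t)x$.

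The matrix $W=(X+i\Psi)(X-i\Psi)^{-1}$ is unitary, and $\det W=e^{2i\varphi_Q}$. Let $L'$ and $W'$ belong to a second system $Q'$. The planes $L$ and $L'$ intersect nontrivially exactly when $WW'^{-1}$ has the eigenvalue $1$. If $Q<Q'$, every eigenvalue that reaches $1$ passes through it counterclockwise. This gives the Sturm comparison theorem (see \cite{Arn,book}): if $Q\le Q'$ on $[t_0,t_1]$, then for any choice of the two planes
\begin{equation}\label{comp}
\varphi_Q(t_1)-\varphi_Q(t_0)\ge\varphi_{Q'}(t_1)-\varphi_{Q'}(t_0)-n\pi .
\end{equation}
In particular, another choice of $L$ changes $\varphi_Q$ by a bounded function.

\begin{definition}
A function $f$ is almost increasing if there is a constant $C$ such that $f(t_1)-f(t_0)\ge-C$ whenever $t_0\le t_1$.
\end{definition}

For almost periodic $Q$ the \emph{rotation number}
\[
\rho(Q)=\lim_{T\to\infty}\frac{\varphi_Q(t+T)-\varphi_Q(t)}T
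\]
exists uniformly in $t$. We shall use one theorem about it \cite{JN}: if $\rho(Q+\lambda I)$ is constant for $\lambda$ in an open interval, then each of these systems has an exponential dichotomy on $\R$.

\subsection*{Changes of variables and of the Hamiltonian}
A symplectic substitution $z=P(t)z'$ replaces $Q$ by
\[
Q^P=P^*QP-P^*J\dot P .
\]
We have $(Q^P)^{P'}=Q^{PP'}$. For $P\in\cA^1$ the relations $\le$ and $\ll$ between Hamiltonians are preserved. We call $P\in\cA^1$ \emph{admissible} if it is joined to $I$ by a path of symplectic matrices of class $\cA$, continuous in the uniform norm. By mollifying and retracting onto the symplectic group, the path can be taken in $\cA^1$. In $\cP$ the admissible matrices are the contractible $C^1$ loops.

Let $\Phi(t,t_1)$ be the transition matrix of $Q$, let $D$ be a constant symmetric matrix, and let $\chi$ be a scalar function. Variation of constants shows that the system
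\begin{equation}\label{kick}
Q+\chi(t)\,\Phi(t_1,t)^*D\,\Phi(t_1,t)
\end{equation}
has the fundamental matrix $\Phi(t,t_1)\exp\bigl(-JD\int^t\chi\bigr)$.

\subsection*{The index of a periodic system}
Let $Q\in\cP$ have Fourier coefficients $\widehat Q_k$, and suppose that $e^{2\pi i\omega}$ is not a multiplier. The integer
\[
\iota_Q(\omega)=n_-\Bigl(\bigl[\widehat Q_{j-k}-i(\omega+k)\delta_{jk}J\bigr]_{|j|,|k|\le K}\Bigr)-n(2K+1)
\]
does not depend on $K$ for large $K$. Up to normalization it is the index function of Bott and Long \cite{Bott,Long}. It is nonincreasing in $Q$ and additive under direct sums. It does not change under deformations of $(Q,\omega)$ along which it is defined. Hence it is invariant under admissible substitutions.

Take in \eqref{kick} a continuous $\chi\ge0$ supported in $(0,2\pi)$ with integral $2\pi$. Take $D=-k\Pi_1$, where $k\in\mathbb Z$ and $\Pi_1$ is the projection onto the coordinates $(x_1,p_1)$. Extend the result periodically. We say that $k$ \emph{turns} have been inserted. The monodromy matrix does not change, and the homotopy class of the fundamental matrix changes by $k$ generators of $\pi_1(Sp(2n,\R))=\mathbb Z$. By the loop property of the index, $\iota$ increases by $2k$.

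\subsection*{Constant coefficients}
For constant $Q$ put
\[
s_Q(\omega)=n_-(Q-i\omega J)-n .
\]
This is a step function with compact support. Away from the eigenvalues it is the function $s$ of \cite{K}. Clearly
\begin{equation}\label{alias}
\iota_Q(\omega)=\sum_k s_Q(\omega+k).
\end{equation}
For $Q=-bI_2$ we have $\rho=b$, while $s_Q=\operatorname{sign}b$ for $|\omega|<|b|$ and $s_Q=0$ for $|\omega|>|b|$. Without imaginary eigenvalues, $\rho$ and $s_Q$ both vanish. A system with simple spectrum is symplectically equivalent to a direct sum of such systems. Hence
\begin{equation}\label{mean}
\rho(Q)=\frac12\int_\R s_Q(\omega)\,d\omega
\end{equation}
for these systems, and by continuity for all constant $Q$.

Finally, let $i\omega$ not be an eigenvalue of $A$, and put
\[
\pi(i\omega)=\Gamma+B^*(i\omega I-A)^{-*}G(i\omega I-A)^{-1}B .
\]
In the form $x^*Gx+v^*\Gamma v+2\operatorname{Re}p^*((A-i\omega I)x+Bv)$ we can eliminate either $v$ or $(x,p)$. Comparing the inertias gives
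\begin{equation}\label{popov}
s_Q(\omega)=n_-(\pi(i\omega))-n_-(\Gamma).
\end{equation}

\section{Special Transformation}

We first derive necessary conditions. Let $H$ be a dynamic solution. The Hamiltonian of the extended inequality is $\widetilde Q=Q\oplus\diag(0,-I_N)$. For $P=\left(\begin{smallmatrix}I&0\\H&I\end{smallmatrix}\right)$, the upper left block of $\widetilde Q^P$ is the left side of that inequality. Hence, for small $\eps\in(0,1)$ and large $\kappa$,
\begin{equation}\label{major}
\widetilde Q+\eps I\le Q',\qquad\text{where }\ Q'^{\,P}=\diag(-\eps I,\kappa I).
\end{equation}
The system $Q'$ moves the graph of $H+\sqrt{\eps/\kappa}\,I$, so its argument is bounded. The summand $\diag(\eps I,(\eps-1)I)$ of $\widetilde Q+\eps I$ has a constant invariant plane. By \eqref{comp}, $\varphi_{Q+\eps I}$ is almost increasing.

In the periodic case, shrinking $H$ to $0$ in the definition of $Q'$ does not change the multipliers. So $\iota_{Q'}=0$. The constant summand also has index $0$. Therefore $\iota_{Q+\eps I}\ge0$.

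We now turn to the construction of solutions. For a symmetric $F\in\cA^1$ of size $n+N$, let $F_2$ consist of its last $N$ rows, and put
\[
\mathcal R(F)=\dot F+F(A\oplus0)+(A\oplus0)^*F+G\oplus0-F(S\oplus0)F .
\]
If
\begin{equation}\label{finsler}
\mathcal R(F)\ll\kappa F_2^*F_2\quad\text{for some }\kappa>0,
\end{equation}
then $H=EFE$ with $E=\diag(I,\sqrt\kappa\,I)$ is a dynamic solution.

Suppose that $P$ is admissible and that the upper left $n\times n$ block of $Q^P$ is $\ll0$. Let $L(t)$ be the image of the plane $p=0$ under $P(t)$. Then there is $\delta>0$ such that every differentiable curve $z(t)\in L(t)$ satisfies
\begin{equation}\label{strict}
z^*Qz-z^*J\dot z\le-\delta|z|^2 .
\end{equation}
Where $L$ is a graph, it gives a solution of the Riccati inequality, but this solution may have poles. We remove them by a linear form of the method of generating families \cite{Sik}.

Say that a symmetric $F\in\cA^1$ \emph{generates} $L$ if $F_2F_2^*\gg0$ and
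\[
L=\{(x,p):\ F\col(x,y)=\col(p,0)\ \text{for some }y\}.
\]
The plane $p=0$ is generated by $F=0$ with $N=0$. Let $F(x,y)$ denote the quadratic form of $F$. If $F$ generates $L$, then the images of $L$ under
\[
\begin{pmatrix}I&0\\C&I\end{pmatrix},\qquad
\begin{pmatrix}K&0\\0&K^{-*}\end{pmatrix},\qquad J
\qquad(C=C^*,\ K,\ K^{-1}\in\cA^1)
\]
are generated, respectively, by
\[
F(x,y)+x^*Cx,\qquad F(K^{-1}x,y),\qquad F(y',y)+2x^*y' .
\]
In the last form the auxiliary variable is $(y',y)$. An admissible $P$ is a finite product of symplectic matrices from $\cA^1$ that are uniformly close to $I$. By block Gaussian elimination, each of these is a product of matrices of the three kinds above; an upper triangular factor is conjugate by $J$ to a lower triangular one. Hence our $L$ is generated by some $F$.

Every vector in $\ker F_2(t)$ lies on a differentiable curve $v=\col(x,y)$ in $\ker F_2$. Write $Fv=\col(p,0)$ and $z=\col(x,p)$. Differentiate the first equality and multiply by $v^*$. This gives
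\[
v^*\dot Fv=x^*\dot p-p^*\dot x=-z^*J\dot z .
\]
So $v^*\mathcal R(F)v$ equals the left side of \eqref{strict}. Moreover, $F_2^*y=\col(p,0)-F\col(x,0)$, whence $|v|\le\mathrm{const}\,|z|$. Thus $\mathcal R(F)$ is uniformly negative on $\ker F_2$. It is bounded and $F_2F_2^*\gg0$, so \eqref{finsler} holds for large $\kappa$. We have proved the following.

\begin{theorem}\label{transf}
{\rm(a)} If \eqref{ric} has a dynamic solution in $\cA$, then $\varphi_{Q+\eps I}$ is almost increasing for some $\eps>0$. If $\cA=\cP$, then also $\iota_{Q+\eps I}\ge0$.

{\rm(b)} If the upper left block of $Q^P$ is $\ll0$ for some admissible $P$, then \eqref{ric} has a dynamic solution in $\cA$.
\end{theorem}

\section{Special cases}

\subsection*{Periodic coefficients}
Assume that $\iota_{Q+\eps I}\ge0$ wherever it is defined. We shall verify the condition of Theorem \ref{transf}(b). As in \cite{K}, and in the study of positive paths \cite{LM}, the point is to pair multipliers of opposite Krein types.

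It suffices to verify the condition for a larger Hamiltonian. By \eqref{kick}, small perturbations of $Q+\frac\eps2I$ produce all nearby monodromy matrices. So we may assume that $Q$ has simple multipliers and $\iota_Q\ge0$. Then $\pm1$ are not multipliers. The monodromy matrix is symplectically conjugate to a direct sum of blocks of three kinds. We give a model system for each.

\begin{enumerate}
\item Rotations $e^{2\pi b_jJ}$ of $\R^2$, with $0<|b_j|<\frac12$ and distinct $|b_j|$. The model is $-b_jI_2$.

\item A block $\diag(K,K^{-*})$, where $\det K>0$ and the spectral radius of $K$ is less than $1$. Choose a periodic $A_0$ such that $\dot x=A_0x$ has monodromy $K$. The model is $\left(\begin{smallmatrix}0&A_0^*\\A_0&0\end{smallmatrix}\right)$. Its index is $0$, because the matrix in the definition of $\iota$ has a symmetric spectrum.

\item A number $e\in\{0,1\}$ of blocks $-\diag(e^{-2\pi\lambda},e^{2\pi\lambda})$, $\lambda>0$. One such block is split off if it is needed to make $\det K>0$. The model is
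\[
Q_*=\exp(tJ/2)\,D\exp(-tJ/2)-\tfrac12I,\qquad D=\diag(-\kappa,\lambda^2/\kappa),
\]
with any $\kappa>0$. Its index is constant, and shrinking $D$ to $0$ at $\omega=\frac14$ shows that it equals $1$. For large $\kappa$ we have $Q_*\le-b_*I$, where $b_*>0$ exceeds all $|b_j|$.
\end{enumerate}

Let $Q'$ be any periodic system with monodromy conjugate to that of $Q$. Then $Q^P=Q'$ for a periodic $P$ of the form $\Phi(t,0)C\Phi'(t,0)^{-1}$, with $C$ constant. After a suitable number $k$ of turns is inserted in $Q'$, this $P$ is contractible. Therefore $\iota_Q=\iota_{Q'}+2k$. Applied to the sum of the models, this gives
\[
\iota_Q(\omega)=c+\sum_{j:\ |b_j|>\omega}\operatorname{sign}b_j\qquad(0<\omega\le\tfrac12),
\]
where $c\ge0$ and $c-e$ is even. In particular $c\ge e$.

Go through the numbers $b_j$ in decreasing order of modulus. Match each negative one with a positive one that came earlier and is still free, if there is any. Since $\iota_Q\ge0$, at most $c$ negative numbers stay unmatched. If $e=1$, match one of them, if there is any, with $b_*$. Arrange the others in at most $(c-e)/2$ groups of one or two. In each of these groups add $1$ to one number. This does not change the monodromy.

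The resulting model $Q'$ has $\iota_{Q'}(\frac12)\le c$. Hence the number $k$ of turns to be inserted is nonnegative. Such turns decrease the Hamiltonian, so $Q^P\le Q'$ for an admissible $P$.

The Riccati inequality for $Q'$ has a periodic block diagonal solution $H$:
\begin{itemize}
\item A number that stands alone is now positive, and we take $H=0$ for it.
\item Each pair $b,b'$ now has $b+b'>0$. For $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ the left side of \eqref{ric} is at most $-(b+b')I$.
\item For the block of the second kind we take the periodic solution of $\dot H+HA_0+A_0^*H=-I$.
\end{itemize}
Then $P\left(\begin{smallmatrix}I&0\\H&I\end{smallmatrix}\right)$ satisfies the condition of Theorem \ref{transf}(b). Together with part (a), this proves the criterion.

\begin{theorem}\label{per}
Let the coefficients belong to $\cP$. Inequality \eqref{ric} has a dynamic solution in $\cP$ if and only if, for some $\eps>0$, we have $\iota_{Q+\eps I}(\omega)\ge0$ at every $\omega$ where the index is defined.
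\end{theorem}

\subsection*{Almost periodic coefficients}
Let $Q\in\AP$ and $c>-\rho(Q)/n$. Our aim is an admissible $P$ with $Q^P\ll cI$.

\emph{Step 1: one interval.} This step is a quantitative form of the known fact that a symplectic path with large rotation is homotopic to a monotone one (cf.\ \cite{BH}). Take a system on $[0,T]$, and let $\Phi(t)=e^{Y(t)}U(t)$ be the polar decomposition of its fundamental matrix, with $\Phi(0)=I$. Here $U(t)\in U(n)$, $Y=Y^*$ and $YJ=-JY$. Let $\psi$ be the increment of $\arg\det U$ on $[0,T]$, and write $Y$ for $Y(T)$. The group $e^{\tau Y}$ has a constant invariant plane. So, by \eqref{comp}, $\psi$ differs from the increment of $\varphi_Q$ by at most $n\pi$.

Form a path $\Phi_1$ by starting at $I$ and multiplying on the left, in turn, by
\begin{enumerate}
\item $e^{\tau\psi J/n}$, $0\le\tau\le1$;
\item a shortest geodesic in $SU(n)$ from $I$ to $e^{-\psi J/n}U(T)$;
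\item $e^{-\tau J}$, $0\le\tau\le\pi/2$;
\item $e^{Y/2}e^{\tau J}e^{-Y/2}$, $0\le\tau\le\pi/2$.
\end{enumerate}
Since $e^{Y/2}Je^{-Y/2}J^{-1}=e^Y$, the path ends at $\Phi(T)$. It is homotopic to $\Phi$ with fixed ends. Indeed, $SU(n)$ is simply connected, and shrinking $Y$ to $0$ makes the last two pieces cancel.

The Hamiltonian of $\Phi_1$ is $J\dot\Phi_1\Phi_1^{-1}$. The integral of its largest eigenvalue does not depend on the parametrization. The first piece contributes $-\psi/n$, the second at most a constant, and the third $\pi/2$. The fourth has the negative Hamiltonian $-e^{-Y}$. Parametrize $\Phi_1$ by $[0,T]$. Then $P=\Phi\Phi_1^{-1}$ is a contractible loop, and
\begin{equation}\label{segment}
\int_0^T\lambda_{\max}(Q^P)\,dt<-\frac{\varphi_Q(T)-\varphi_Q(0)}n+C_n,
\end{equation}
where $C_n$ depends only on $n$. The integral is continuous in $P\in W^{1,1}$. So we may take $P$ smooth and equal to $I$ near the ends.

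\emph{Step 2: patching.} Identify $\AP$ with $C(\Omega)$, where $\Omega$ is the compact group dual to the discrete group $\mathcal M$. Translation in time is a minimal flow $\theta\mapsto\theta+t$ on $\Omega$, and the mean value is the Haar integral. Take a small positive $\nu\in\mathcal M$ and put $T=2\pi/\nu$. Let $\Sigma\subset\Omega$ be the kernel of the character $\nu$. Each point of $\Omega$ is uniquely $\theta+t$ with $\theta\in\Sigma$ and $0\le t<T$. In these coordinates the Haar measure is $d\theta\,dt/T$.

Fix $c'$ with $-\rho(Q)/n<c'<c$. If $\nu$ is small enough, \eqref{segment} gives for each $\theta\in\Sigma$ a loop $P$ for which the average of $\lambda_{\max}(Q(\theta+\cdot)^P)$ over $[0,T]$ is less than $c'$. The same loop serves for nearby $\theta$. Hence finitely many loops $P_j$ serve for all $\theta$.

Fix smooth contractions $P_j(\tau,t)$ with $P_j(1,\cdot)=P_j$, equal to $I$ for $\tau=0$ and for $t$ near $0$ and $T$. Choose disjoint compact sets $\Sigma_j\subset\Sigma$ such that $P_j$ serves on $\Sigma_j$ and their union has measure greater than $1-\eta$. Choose continuous functions $\tau_j:\Sigma\to[0,1]$ with disjoint supports and $\tau_j=1$ on $\Sigma_j$. Put
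\[
P(\theta+t)=P_j(\tau_j(\theta),t)\quad\text{for }\theta\in\operatorname{supp}\tau_j,
\]
and $P=I$ elsewhere. Scaling the functions $\tau_j$ to zero shows that $P$ is admissible. These functions are not differentiated along the flow, so $\|Q^P\|$ has a bound independent of $\eta$. For small $\eta$ the function $f=\lambda_{\max}(Q^P)$ therefore has mean value less than $c$.

\emph{Step 3: averaging.} Choose a trigonometric polynomial $g\in\AP$ with zero mean and $\sup(f-g)<c$. Let $\gamma\in\AP$ be its primitive. The further substitution $e^{-\gamma J}$ is admissible and gives the Hamiltonian
\[
e^{\gamma J}Q^Pe^{-\gamma J}-gI\ll cI .
\]
This achieves our aim.

Applying the result to $-Q(-t)$, we also obtain an admissible $P$ with $Q^P\gg cI$ whenever $c<-\rho(Q)/n$. Now let $\rho(Q_1)>\rho(Q_2)$. For a suitable $c$ we get $Q_1^{P_1}\ll cI\ll Q_2^{P_2}$. Taking $P=P_1P_2^{-1}$, we arrive at a converse of \eqref{comp}.

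\begin{theorem}\label{sturm}
If $Q_1,Q_2\in\AP$ and $\rho(Q_1)>\rho(Q_2)$, then $Q_1^P\ll Q_2$ for some admissible $P\in\AP^1$.
\end{theorem}

With $Q_2=0$, this shows that $\rho(Q)>0$ is sufficient for a dynamic solution in $\AP$. It remains to examine the case $\rho(Q)\le0$. The stable plane of a system with exponential dichotomy is a continuous map from $\Omega$ to the manifold of planes. Call it \emph{stably trivial} if its direct sum with some constant plane is homotopic to a constant map.

Suppose that a dynamic solution exists and $\rho(Q)\le0$. By \eqref{major} and \eqref{comp}, $\rho(Q+\lambda I)=0$ for $0\le\lambda\le\eps$. Hence $Q+\frac\eps2I$ has a dichotomy. So does $\widetilde Q+\frac\eps2I$; let $\widetilde L$ be its stable plane.

Assume that $\widetilde L$ meets the graph of $H+\sqrt{\eps/\kappa}\,I$ at some point of $\Omega$. Since $\widetilde Q+\frac\eps2I\ll Q'$, an eigenvalue of $WW'^{-1}$ passes through $1$ there. This passage persists on nearby orbits, and by minimality it recurs with bounded gaps. All passages are counterclockwise. Therefore $\rho(\widetilde Q+\frac\eps2I)>\rho(Q')=0$, a contradiction. So $\widetilde L$ is everywhere transversal to the graph. An admissible substitution takes the graph to $p=0$, and the planes transversal to $p=0$ form a contractible set. Thus the stable plane of $Q+\frac\eps2I$ is stably trivial.

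Conversely, let $Q+\eps I$ have a dichotomy with a stably trivial stable plane $L$. The sum of $L$ and the graph of $I_N$ satisfies \eqref{strict} for $\widetilde Q$, and it is null-homotopic for some $N$. Lifting the homotopy to $U(n+N)$ gives an orthonormal frame $Z$ of this plane such that $(Z,JZ)$ is homotopic to $I$. Mollify $Z$, project it back onto the plane, and orthonormalize it. Then $(Z,JZ)$ is admissible, and Theorem \ref{transf}(b) applies to $\widetilde Q$. This completes the proof of the next theorem.

\begin{theorem}\label{ap}
Let the coefficients belong to $\AP$. Inequality \eqref{ric} has a dynamic solution in $\AP$ if and only if either $\rho(Q)>0$, or for some $\eps>0$ the system $Q+\eps I$ has an exponential dichotomy with a stably trivial stable plane.
\end{theorem}

\section{General case}

We now drop all recurrence assumptions. Let $Q_1\ll Q_2$ belong to $\cB$, and let $r$ be a Lipschitz function. Assume that for some $\eps>0$
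\begin{equation}\label{two}
\varphi_{Q_1+\eps I}-r\quad\text{and}\quad r-\varphi_{Q_2-\eps I}\quad\text{are almost increasing.}
\end{equation}
We shall construct a system between $Q_1$ and $Q_2$ which has a dichotomy and whose argument stays within a bounded distance of $r$. The small rotations used below follow Millionshchikov's method \cite{Mil}.

By \eqref{comp} we may decrease $\eps$, so let $Q_1+2\eps I\le Q_2$. Put
\[
Q^+=Q_1+\tfrac\eps2I,\qquad Q^-=Q_2-\tfrac\eps2I,\qquad
\gamma_0=\min\bigl(1,\eps e^{-2c}/8\bigr),
\]
where $c$ bounds $\|Q^\pm\|$. Let $T>1$, to be chosen later, and $t_k=kT$. Start at $t_{-j}$ with any plane, and normalize its argument $\varphi$ by $\varphi(t_{-j})=r(t_{-j})$. We define the Hamiltonian and the plane $L(t)$ moved by it on successive intervals $[t_k,t_{k+1}]$.

\emph{Step 1: the basic Hamiltonian.} Use $Q^+$ if $\varphi(t_k)\le r(t_k)$, and $Q^-$ otherwise. If this differs from the previous choice, pass from one to the other by linear interpolation on $[t_k,t_k+1]$. Let $\Phi$ be the transition matrix of this basic system.

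\emph{Step 2: a small rotation.} Apply \eqref{kick} with reference time $t_k+1$ and $D=-\gamma I$, where $0\le\gamma\le\gamma_0$. For $\chi$ take a translate of a fixed continuous function, supported in $[t_k,t_k+1]$, with $0\le\chi\le2$ and integral $1$. The correction is nonpositive and has norm at most $\eps/4$. It multiplies the solutions at time $t_k+1$ by $e^{\gamma J}$.

Let $g=\Phi(t_{k+1},t_k+1)$. The positive symplectic matrix $g^*g$ has an invariant plane $E$ on which $g^*g\ge I$. Hence $|gz|\ge|\Pi_Ez|$ for all $z$, where $\Pi_E$ is the orthogonal projection. For a suitable orthonormal basis $e_l$ of $E$, the plane $\Phi(t_k+1,t_k)L(t_k)$ is spanned by vectors $e^{\vartheta_lJ}e_l$. Choose $\gamma$ at distance at least $\gamma_0/(4n)$ from all the numbers $\pi/2-\vartheta_l$ modulo $\pi$. The singular values of $\Pi_E$ on the rotated plane are $|\cos(\vartheta_l+\gamma)|$. So every solution in $L$ satisfies
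\begin{equation}\label{growth}
|z(t_{k+1})|\ge\mu|z(t_k)|,\qquad \mu=e^{-c}\sin\frac{\gamma_0}{4n}.
\end{equation}
The number $\mu$ does not depend on $T$. We fix $T$ so that $\mu e^{\eps T/8}>1$.

\emph{Step 3: the argument.} The function $f=\varphi-r$ has a Lipschitz constant $C$ independent of $j$. Take a maximal run of intervals on which $Q^+$ is chosen. At the start of each of them $f\le0$, so $f\le CT$ throughout the run. At the start of the run $f\ge-CT$. After the first unit of time the Hamiltonian is at most $Q_1+\eps I$. By \eqref{comp} and \eqref{two}, $f$ then falls by at most a fixed constant, however long the run is. Runs of $Q^-$ are treated symmetrically. Hence $|f|$ has a bound independent of $j$.

The Hamiltonians and planes so obtained are equicontinuous. Let $j\to\infty$ along a subsequence. We get a system in $\cB$ and a plane $L(t)$, $t\in\R$, for which \eqref{growth} holds and $\varphi-r$ is bounded.

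\emph{Step 4: dichotomy.} Let $\Pi\in\cB^1$ be the orthogonal projection onto $L$. Add the symmetric matrix $\frac\eps8J(2\Pi-I)$ to the Hamiltonian, and call the result $Q_3$. The total correction has norm at most $3\eps/8$, so $Q_1\ll Q_3\ll Q_2$. The system $Q_3$ still moves $L$, and the solutions in $L$ are multiplied by $e^{\eps t/8}$. By \eqref{growth} they now grow exponentially, uniformly in the initial time.

The equation $\dot Z=\dot\Pi Z$ gives an orthonormal frame $Z\in\cB^1$ of $L$. Put $U=(Z,JZ)$. The upper left block of $Q_3^U$ is zero, so this system has the form
\[
\dot x=A'x-S'p,\qquad \dot p=-A'^*p
\]
with bounded coefficients. The first diagonal block is uniformly expanding, and so the second is uniformly contracting. Rescaling $p$ makes the coupling as small as we wish. By the roughness theorem \cite{Cop}, $Q_3$ has an exponential dichotomy.

Conversely, the existence of such a $Q_3$ implies \eqref{two}, by \eqref{comp}. We have proved the following.

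\begin{theorem}\label{between}
Let $Q_1\ll Q_2$ belong to $\cB$, and let $r$ be Lipschitz. A system $Q_3\in\cB$ with $Q_1\ll Q_3\ll Q_2$, with an exponential dichotomy on $\R$, and with $\varphi_{Q_3}-r$ bounded exists if and only if \eqref{two} holds for some $\eps>0$.
\end{theorem}

The choice $Q_{1,2}=Q\mp\eps I$, $r=\varphi_Q$ shows that systems with dichotomy are dense among Hamiltonian systems of class $\cB$. For $SL(2,\R)$-cocycles over strictly ergodic bases, a result of this kind which also preserves the base is proved in \cite{ABD}. Our perturbation need not be recurrent.

We return to \eqref{ric}. If $\varphi_{Q+\eps I}$ is almost increasing, then \eqref{two} holds with $Q_1=Q$, $Q_2=\kappa I$ for large $\kappa$, and $r=0$. So there is $M\gg0$ in $\cB$ such that $Q+M$ has a dichotomy and a bounded argument.

Given such an $M$, take a plane moved by $Q+M$ and form $U=(Z,JZ)$ as in Step 4. The upper left block of $Q^U$ is $-Z^*MZ\ll0$. It remains to see that $U$ is admissible. Since $\arg\det U$ is bounded, a scalar factor deforms $U$ to a uniformly continuous map $\R\to SU(n)$. Deform this map, along shortest geodesics, so that it equals $I$ at the integers. The resulting loops are equicontinuous, so each of them is uniformly close to one of finitely many loops. These are contractible. Hence all the loops can be contracted uniformly, and $U$ is admissible. Theorem \ref{transf} now yields the first main result.

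\begin{theorem}\label{main}
Let the coefficients belong to $\cB$. The following statements are equivalent.
\begin{enumerate}
\item Inequality \eqref{ric} has a dynamic solution in $\cB$.
\item For some $\eps>0$ the argument $\varphi_{Q+\eps I}$ is almost increasing.
\item For some $M\gg0$ in $\cB$ the system $Q+M$ has an exponential dichotomy and a bounded argument.
\end{enumerate}
\end{theorem}

\section{Stabilizing controllers}

Suppose first that a controller \eqref{contr} solves the $H_\infty$ problem, and put $\zeta=\col(x,y)$. For small $\eps$, an inequality \eqref{perf} also holds for $\cF+\eps|\zeta|^2$. Hence
\[
\zeta(t)^*F(t)\zeta(t)=\sup_w\int_t^\infty(\cF+\eps|\zeta|^2)\,dt'
\]
defines a bounded symmetric matrix $F$. By dynamic programming it satisfies the Riccati equation
\[
\max_w\Bigl(\frac d{dt}\,\zeta^*F\zeta+\cF\Bigr)=-\eps|\zeta|^2 .
\]
In particular $F\in\cB^1$. Replacing $u$ by the value that minimizes the left side, we get
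\[
\zeta^*\mathcal R(F)\zeta\le-\eps|\zeta|^2-2(F_2\zeta)^*\dot y\le-\tfrac\eps2|\zeta|^2+\kappa|F_2\zeta|^2
\]
for large $\kappa$. This is \eqref{finsler}. So a dynamic solution exists.

Conversely, let $H$ be a dynamic solution. Put $V=\zeta^*H\zeta$ and $\col(p,q)=H\zeta$. Completing squares shows that the controller
\begin{equation}\label{central}
u=-\Gamma_u^{-1}B_u^*p,\qquad \dot y=-q/2
\end{equation}
gives
\begin{equation}\label{diss}
\dot V+\cF\le-\delta(|\zeta|^2+|w|^2)
\end{equation}
for some $\delta>0$. Neither $V$ nor $G$ has a sign, so this closed loop may be unstable. We shall stabilize it under two assumptions. There are $\tau,c>0$ such that on every interval of length $\tau$:
\begin{itemize}
\item[(C1)] the controllability Gramian of $(A,B_u)$ is at least $c^{-1}I$;
\item[(C2)] there is a process of \eqref{plant} with $w=0$, $\|u\|\le c$, $x=0$ at both ends, and $\int\cF\,dt\le-1$.
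\end{itemize}
Condition (C2) is what we call \emph{uniform nonconvexity}. It excludes the classical case $G\ge0$. The idea is to pay for any desired correction of the state by a large multiple of the process in (C2).

\emph{Step 1: one interval.} Let the interval be $[0,\tau]$. Fix vectors $b=\col(b_1,b_2)$ and $d$ in $\R^{n+N}$, and a number $\beta$. By (C1) there is a process $(x_0,u_0)$ with $w=0$, $x_0(0)=0$, $x_0(\tau)=b_1$. Let $(x_1,u_1)$ be the process from (C2), scaled so that its cost is $-1$. Put
\[
(x_*,u_*)=(x_0,u_0)+\kappa(x_1,u_1).
\]
Give the controller two more scalar states, $a$ and $\eta$. It forms $\hat x=x-ax_*$ and applies \eqref{central} to $\hat\zeta=\col(\hat x,y)$. Denote the output of \eqref{central} by $\hat u$, and set
\[
u=\hat u+au_*,\qquad \dot a=0,\qquad \dot\eta=\kappa\,(x_1^*G\hat x+u_1^*\Gamma_u\hat u).
\]
At time $\tau$ the controller makes the jump
\begin{equation}\label{jump}
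y^+=y+ab_2,\qquad a^+=\eta/\kappa+d^*\hat\zeta+\beta a,\qquad \eta^+=0 .
\end{equation}
The triple $(\hat x,\hat u,w)$ is a process of the plant, and $\hat\zeta(0)=\zeta(0)$. After the jump,
\begin{equation}\label{after}
\zeta^+=\hat\zeta(\tau)+ab,\qquad a^+=\eta(0)/\kappa+\ell+d^*\hat\zeta(\tau)+\beta a .
\end{equation}
Here $\ell=\int_0^\tau(x_1^*G\hat x+u_1^*\Gamma_u\hat u)\,dt$. Both $\ell$ and $\hat\zeta(\tau)$ are bounded linear functions of $(\zeta(0),w)$ that do not depend on $b,d,\beta,\kappa$.

Put $\mathcal V=V-a^2+\eta^2$ and $\alpha=\kappa a$. Regard
\begin{equation}\label{balance}
\int_0^\tau\cF\,dt+\mathcal V^+-\mathcal V(0)
\end{equation}
as a quadratic form in $(\zeta(0),w,\alpha,\eta(0))$. As $\kappa\to\infty$, it converges in norm to
\[
\mathcal D+2\alpha\ell-\alpha^2-\bigl(\ell+d^*\hat\zeta(\tau)\bigr)^2-\eta(0)^2,
\]
where $\mathcal D$ is the integral of the left side of \eqref{diss} along $\hat\zeta$. The form $\mathcal D$ is uniformly negative in $(\zeta(0),w)$. For $d=0$ the limit equals $\mathcal D-(\alpha-\ell)^2-\eta(0)^2$, which is uniformly negative in all variables. Consequently, for every small $d$ and \emph{arbitrary} $b$ and $\beta$, the form \eqref{balance} is uniformly negative when $\kappa$ is large.

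\emph{Step 2: annihilating the state.} Let $w=0$, and apply Step 1 on consecutive intervals. After the first one $\eta=0$. From then on, by \eqref{after}, the transition of $(\zeta,a)$ does not depend on $\kappa$. Let $\mathcal N$ be the image of the whole state space at the current time.

If $\mathcal N$ contains a vector with $a\ne0$, choose $b$ and $\beta$ so that \eqref{after} sends this vector to zero. Then $\dim\mathcal N$ drops. If $a=0$ on $\mathcal N$ and $\mathcal N\ne0$, choose a small $d$ so that $a^+\ne0$ for some vector of $\mathcal N$. This is possible because the map $\zeta(0)\mapsto\hat\zeta(\tau)$ is invertible. So the dimension drops at least once in every two intervals.

Put $T=(2n+2N+3)\tau$. On $[0,T]$ we have obtained a controller with two properties:
\begin{itemize}
\item[(P1)] the form $\int_0^T\cF\,dt+\mathcal V(T)-\mathcal V(0)$ is uniformly negative in the initial state and $w$;
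\item[(P2)] for $w=0$ the transition matrix over $[0,T]$ has norm less than $\frac12$.
\end{itemize}

\emph{Step 3: removing the jumps.} Consider the linear map from the initial state and $w$ to $(x,u)\in L_2$ and the final state. Properties (P1) and (P2) survive changes of this map that are small in norm.

Write $\bar y=(y,a,\eta)$. The jump \eqref{jump} has the form $\bar y^+=K\bar y+K'x$ with $\det K=0$. It is therefore a limit of jumps with $\det K>0$. Each of the latter is the transition map of an equation $\dot{\bar y}=A_c\bar y+B_cx$ with frozen $x$. Compress this equation to a time interval of length $h$ before the jump, and add its right side to the controller. As $h\to0$, its effect converges in norm to that of the jump. Finally, approximate all coefficients of the controller in $L_2$ by continuous functions vanishing at $0$ and $T$. We obtain a controller of the form \eqref{contr} on $[0,T]$ with properties (P1) and (P2).

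\emph{Step 4: the whole axis.} The restrictions of $(A,B,G,\Gamma,H,\dot H)$ to the intervals $[kT,(k+1)T]$ form a precompact subset of $C[0,T]$. The Riccati inequality, (C1) and (C2) remain true on its closure. For (C2), take a weak limit of the controls and use lower semicontinuity of the cost.

So each point of the closure has a controller with properties (P1) and (P2). The same controller has them, with a fixed margin, on a neighbourhood of that point. Hence finitely many controllers serve for all $k$. Used one after another, they form a controller with coefficients in $\cB$. Property (P2) gives uniform exponential stability. Summing (P1) over $k$ gives \eqref{perf}, because $\mathcal V(kT)\to0$ as $|k|\to\infty$ along square integrable responses.

If the coefficients and $H$ have a common period, we enlarge $\tau$ to a multiple of it. Then one controller serves for all $k$, and the result is periodic. In combination with Theorem \ref{main}, this proves the second main result.

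\begin{theorem}\label{hinf}
Let the plant \eqref{plant} have coefficients in $\cB$ and satisfy {\rm(C1)} and {\rm(C2)}. The $H_\infty$ problem is solvable by a controller \eqref{contr} if and only if $\varphi_{Q+\eps I}$ is almost increasing for some $\eps>0$. The necessity holds without {\rm(C1)} and {\rm(C2)}.
\end{theorem}

Let now the plant be constant, with $(A,B_u)$ controllable, and suppose that $\int s_Q\,d\omega>0$. The integral stays positive for $Q+\eps I$ with small $\eps$. For small $\nu>0$ all the Riemann sums $\sum_ks_{Q+\eps I}(\omega+k\nu)$ are then positive. By \eqref{alias} and Theorem \ref{per}, there is a dynamic solution of period $2\pi/\nu$.

Next, $s_Q>0$ on some interval. By \eqref{popov}, $\pi(i\omega)$ has more than $\dim w$ negative eigenvalues at some $\omega\neq0$. Its negative subspace thus contains a nonzero vector with $w=0$. Follow the corresponding real harmonic process for many periods, and join its ends to the origin by controllability. This gives (C2). Hence a periodic controller exists.

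If $\int s_Q\,d\omega<0$, then $\rho(Q+\eps I)<0$ by \eqref{mean}, and the condition of Theorem \ref{hinf} fails. Finally, a constant controller that solves the problem makes $\pi(i\omega)$ negative on the graph of the closed loop transfer matrix from $w$ to $u$. By \eqref{popov} this forces $s_Q(\omega)\ge0$. We summarize these observations.

\begin{theorem}\label{const}
Let the plant \eqref{plant} be constant and $(A,B_u)$ controllable.
\begin{enumerate}
\item If $\int s_Q\,d\omega>0$, the $H_\infty$ problem is solvable by a periodic controller \eqref{contr}.
\item If $\int s_Q\,d\omega<0$, it is not solvable by any controller \eqref{contr}.
\item If it is solvable by a constant controller \eqref{contr}, then $s_Q(\omega)\ge0$ whenever $i\omega$ is not an eigenvalue of $A$.
\end{enumerate}
\end{theorem}

\section{A Numerical Example}\label{example}

Take a parameter $g>0$, the plant
\[
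\dot x_1=u,\qquad \dot x_2=-x_2+w_1,\qquad \dot x_3=-x_3+w_2,
\]
and the form
\[
\cF=u^2-9x_1^2+g(x_2^2+x_3^2)-w_1^2-w_2^2 .
\]
To make the plant controllable, add inputs $u_2$ and $u_3$ to the last two equations, and the term $2(u_2^2+u_3^2)$ to $\cF$. Then
\[
A=\diag(0,-1,-1),\qquad G=\diag(-9,g,g),\qquad S=\diag(1,-\tfrac12,-\tfrac12).
\]

For $g<2$ the constant feedback $u=-x_1$, $u_2=-x_2$, $u_3=-x_3$ solves the problem. Indeed, each of the last two channels then has the frequency weight $(g+2)/(\omega^2+4)-1$, which is uniformly negative.

For $g>2$ put $\omega_0=\sqrt{g/2-1}$. The Hamiltonian matrix has the simple eigenvalues $\pm3i$ and the double eigenvalues $\pm i\omega_0$. Away from them,
\[
s_Q(\omega)=\mathbf 1_{\{|\omega|<3\}}-2\cdot\mathbf 1_{\{|\omega|<\omega_0\}},\qquad
\int s_Q\,d\omega=6-4\omega_0 .
\]
Since $s_Q=-1$ near zero, no constant controller \eqref{contr} of any order solves the problem. By Theorem \ref{const}, a periodic controller solves it for $g<13/2$, and no controller \eqref{contr} solves it for $g>13/2$. Time variation thus raises the threshold from $2$ to $13/2$.

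The period matters. Let $g=4$, so that $\omega_0=1$. The addition of $\eps I$ slightly narrows the band $|\omega|<3$ and slightly widens the band $|\omega|<1$. For the period $2\pi$, formula \eqref{alias} gives the index $5-2\cdot3=-1$ near $\omega=0$. For the period $4\pi$ the index is everywhere at least $11-2\cdot5=1$. So \eqref{ric} has a dynamic solution of period $4\pi$, but none of period $2\pi$.

Auxiliary states matter as well. Take
\[
\dot h+a(t)(1+h^2)\ll0,\qquad a(t)=3\sin t-\tfrac12 .
\]
Here $Q=aI_2$, and $\varphi_{Q+\eps I}=-\int(a+\eps)\,dt$ is almost increasing for $\eps\le\frac12$. Hence a dynamic solution exists. There is no solution with $N=0$, because $\arctan h$ would have to fall by more than $\int_0^\pi a\,dt=6-\pi/2>\pi$ on $[0,\pi]$.

\section{Conclusion}

We have found necessary and sufficient conditions for dynamic solutions of the real Riccati inequality with an indefinite quadratic term in the bounded, periodic and almost periodic classes. Under (C1) and (C2), the condition for the bounded class also decides the $H_\infty$ problem for finite-dimensional linear time-varying controllers.

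Our constructions do not determine the least number $N$ of auxiliary states, and we give no criterion for solutions with $N=0$. The $H_\infty$ problem with an indefinite state weight is not settled here when (C1) or (C2) fails.

\end{document}
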